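# Convergence Results for EM in Mixtures of Linear Gaussian Experts with Unbounded Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan and Xu (1993) proved linear convergence of an EM algorithm for mixtures of experts in a region that contains a maximum and on which the Hessian is negative definite and obeys an eigenvalue bound. The gating weights can diverge, however, and then no such region contains the run. We remove these hypotheses for one-level and hierarchical mixtures of linear gaussian experts whose covariances are bounded below.

If each gate is updated exactly, or by one suitably damped Newton step, then for every data set and every initial point the fitted model at the training inputs converges to a stationary model. For some $\eta>0$ independent of the initial point, the log likelihood converges at rate $k^{-1-\eta}$ and the model at rate $k^{-\eta/2}$. No single $\eta$ serves for all data sets. In the one-level architecture with intercepts, for almost every data set, convergence is linear whenever the limit meets a regularity condition that allows hard partitions of the data. With the same damping, the block-diagonal step of Jordan and Xu is covered for binary gates. For wider gates we prove a $1/k$ rate for its likelihood, and convergence of the model only when the gates stay bounded.

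## 1 Introduction

The mixture of experts (ME) architecture of Jacobs, Jordan, Nowlan and Hinton (1991) divides a regression problem among several simple models by means of a softmax gate. The hierarchical (HME) architecture arranges such gates in a tree. Both can be trained by the EM algorithm (Dempster, Laird & Rubin, 1977; Jordan & Jacobs, 1994). Jordan and Xu (1993) showed that an EM step is the gradient multiplied by a positive definite matrix $P$. They deduced linear convergence on a domain containing a local maximum, provided that the Hessian $H$ is negative definite there and the eigenvalues of $PH$ exceed $-2$.

Several other approaches are available. Wu (1983) showed that limit points of EM are stationary when the superlevel sets of the likelihood are compact. Kunstner, Kumar and Schmidt (2021) related EM to mirror descent, and Fruytier, Mokhtari and Sanghavi (2024) extended this relation to mixtures of experts. They bound the smallest of the first $T$ steps, measured by a Kullback–Leibler divergence, by $O(1/T)$. Their rates for the likelihood itself require local convexity. The Łojasiewicz method (Absil, Mahony & Andrews, 2005; Attouch & Bolte, 2009) dispenses with convexity, and Wang, Bodard, Schuurmans and Patrinos (2024) applied it to a generalization of EM for switching models, under assumptions that yield convergence to a finite parameter vector. A separate line of work recovers the generating model under distributional assumptions, using special initializations or modified algorithms (Makkuva et al., 2019; Candocia, Varma & Davenport, 2026).

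A finite limit cannot be taken for granted. When the experts succeed in dividing the data between them, the gate may sharpen forever. The weights then diverge and $P$ becomes unbounded. This occurs on an open set of data sets and initial points (Section 4.1). We know of no earlier theorem that gives convergence of the fitted model along such runs for arbitrary data.

We prove such a theorem for linear gaussian experts with a covariance floor and exact or damped Newton gate updates. It requires no concavity, no bound on the gate, no special initialization and no generating model. Under these conditions it also improves the $O(1/T)$ bound on the smallest likelihood increment to $O(T^{-2-\eta})$, uniformly in the initial point. The limit is stationary but need not be a maximum, and our constants are not explicit.

The proof joins two known tools. The first is Dikin's (1974) bound on weighted least squares, which we use to control an EM step however sharp the gate has become. The second is Kurdyka's (1998) curve argument for gradient inequalities, which we apply to the square roots of the gating probabilities. Square-root coordinates were used for a related purpose by Chen and So (2026) in the analysis of Bregman gradient methods (see also Chen, Fan & So, 2026). Here the probabilities range over a nonconvex log-linear family with arbitrary real exponents.

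Section 2 treats the ME architecture and contains the main result, Theorem 2. Section 3 treats the HME architecture. Section 4 gives examples, and Section 5 concludes. A genericity lemma is proved in the Appendix.

## 2 Theoretical analysis for the mixture of experts architecture

### 2.1 The model and its likelihood

Fix data $(x_t,y_t)\in\mathbb R^n\times\mathbb R^m$, $t=1,\dots,N$. An intercept, if used, is a coordinate of $x_t$. Restricting to their span, we may assume that the $x_t$ span $\mathbb R^n$. For $j=1,\dots,K$ put

$$g_{tj}=\frac{\exp(w_j^Tx_t)}{\sum_i\exp(w_i^Tx_t)},\qquad \phi_{tj}(y)=\mathcal N(y;B_jx_t,\Sigma_j),$$

and write $\phi_{tj}$ for $\phi_{tj}(y_t)$. With $\Theta$ denoting all the parameters, the log likelihood and the posterior probabilities are

$$l(\Theta)=\sum_t\ln p_t,\qquad p_t=\sum_jg_{tj}\phi_{tj},\qquad h_{tj}=g_{tj}\phi_{tj}/p_t .$$

The likelihood can be unbounded when a covariance collapses. We therefore impose a floor $\Sigma_j\succeq\sigma^2I$, with $\sigma>0$ arbitrary, and write $\Sigma_j=\sigma^2I+L_jL_j^T$ with $L_j$ square. Corollary 1 concerns the algorithm without a floor.

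We compare models by the Hellinger distance between their joint laws of label and output at the training inputs:

$$d(\Theta,\Theta')^2=\sum_{t,j}\int\Big(\sqrt{g_{tj}\phi_{tj}(y)}-\sqrt{g'_{tj}\phi'_{tj}(y)}\Big)^2dy .$$

The gradient of $l$ with respect to the gate is $e=(e_1,\dots,e_K)$, where $e_j=\sum_t(h_{tj}-g_{tj})x_t$. Let $f$ denote the gradient with respect to all the $B_j$ and $L_j$.

An *extended model* consists of $K$ experts and an array $g$ that is a limit of gating arrays, possibly with zero entries. The quantities $l,h,d,e,f$ extend continuously to these models. We call an extended model *stationary* if $e=0$ and $f=0$.

### 2.2 The EM algorithm and its gate updates

The E step forms $Q(\Theta'|\Theta)=\sum_{t,j}h_{tj}\ln(g'_{tj}\phi'_{tj})$. At $\Theta'=\Theta$ this function has the same gradient as $l$, and any change of parameters increases $l$ at least as much as it increases $Q$ (Dempster et al., 1977). Replacing $w$ by $w+u$ increases $Q$ by

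$$q(u)=\sum_t\Big[\sum_jh_{tj}u_j^Tx_t-\ln\sum_jg_{tj}\exp(u_j^Tx_t)\Big].$$

Let $F=-\nabla^2q(0)$, so that

$$u^TFu=\sum_t\sum_{i<j}g_{ti}g_{tj}\big((u_i-u_j)^Tx_t\big)^2. \tag{1}$$

Let $R$ be the block-diagonal part of $F$, with blocks $\sum_tg_{tj}(1-g_{tj})x_tx_t^T$. By Eq. (1), $F\preceq2R$. The kernel of $F$ is $\{u_1=\dots=u_K\}$, so $e$ lies in the range of $F$. We write $F^\dagger$ for the pseudoinverse.

**Algorithm 1**

1. (E step) Compute the $h_{tj}$.
2. (Experts) Let $B_j^+$ be the least squares fit with weights $h_{tj}$. Let $W_j$ be the weighted average of the outer products of the residuals. Obtain $\Sigma_j^+$ by raising to $\sigma^2$ every smaller eigenvalue of $W_j$. The residuals may be those of $B_j^+$ or, as in Jordan and Xu, those of $B_j$.
3. (Gate) Set $w^+=w+u$, using one of three rules.
   - *Exact rule:* $u$ maximizes $q$.
   - *Newton rule:* $u=\gamma v$ with $v=F^\dagger e$.
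   - *Block rule:* $u=\gamma v$ with $v=R^{-1}e$.

The learning rate $\gamma$ is either fixed in $(0,\gamma_0]$, with $\gamma_0$ given by Theorem 1, or found by *halving*. Halving takes the first of $1,\frac12,\frac14,\dots$ for which

$$q(\gamma v)\ge\tfrac14\gamma\,e^Tv. \tag{2}$$

The block rule is that of Jordan and Xu. Chen, Xu and Chi (1999) pointed out that it omits the off-diagonal blocks of the Hessian. For $K=2$ this only rescales the step, since then $R^{-1}e=2F^\dagger e$. We say that a rule has *full curvature* if it is the exact rule, the Newton rule, or the block rule with $K=2$.

### 2.3 Convergence from an arbitrary initial point

Unless we say otherwise, $c$ and $C$ denote positive constants depending only on the data, $K$, $\sigma$ and the update rule, including its learning rate if that is fixed.

**Lemma 1** (Dikin, 1974; Ben-Tal & Teboulle, 1990). *If $A$ has full column rank, then $(A^TDA)^{-1}A^TD$ is bounded uniformly over positive diagonal matrices $D$.*

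Indeed, by Cramer's rule and the Cauchy–Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems.

It follows that the $B_j$ are bounded after one iteration, and the $\Sigma_j$ after two, by constants independent of the initial point. From then on the iterates lie in

$$\mathcal P=\{\Theta:\ \|B_j\|<C_0,\ \|L_j\|<C_0\text{ for all }j\}$$

for a sufficiently large $C_0$. We discard the first two iterations and number the remaining iterates $\Theta^{(0)},\Theta^{(1)},\dots$. The gate is unrestricted in $\mathcal P$. On this set the $\phi_{tj}$ lie between positive constants, so $l$ is bounded and, for some $\Lambda$,

$$\Lambda^{-1}\le h_{tj}/g_{tj}=\phi_{tj}/p_t\le\Lambda. \tag{3}$$

We use two norms of the gradient,

$$G^2=e^TF^\dagger e+\|f\|^2,\qquad G_0^2=\|e\|^2+\|f\|^2 .$$

Since $F$ is bounded, $G_0\le CG$. Our first theorem makes the relation between EM and gradient ascent uniform over all gates.

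**Theorem 1.** *There is $\gamma_0\in(0,\frac12]$, depending only on the data, $K$ and $\sigma$, such that under a rule with full curvature every $\Theta\in\mathcal P$ satisfies*

$$l(\Theta^+)-l(\Theta)\ge c\,\big[G(\Theta)^2+d(\Theta,\Theta^+)^2\big]. \tag{4}$$

*For the block rule with $K\ge3$, the same holds with $G_0$ in place of $G$.*

**Proof.** We bound the gain in $Q$, moving first the experts and then the gate. By the triangle inequality it suffices to bound the distance travelled in each move.

(i) *Experts.* The update of expert $j$ changes $B_j$ and $\Sigma_j$ successively, in an order determined by the choice of residuals. Put $s_t=(B_j^+-B_j)x_t$. Changing $B_j$ at covariance $\Sigma$ gains $\frac12\sum_th_{tj}s_t^T\Sigma^{-1}s_t$. This is the $h$-weighted sum of the Kullback–Leibler divergences between the new and old densities. It is at least $c\|\nabla_{B_j}l\|^2$, because $\nabla_{B_j}l=\Sigma_j^{-1}\sum_th_{tj}s_tx_t^T$.

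Since $(\Sigma_j^+)^{-1}(\Sigma_j^+-W_j)=\sigma^{-2}(\Sigma_j^+-W_j)$, changing any $\Sigma\succeq\sigma^2I$ to $\Sigma_j^+$ gains

$$\Big(\sum_th_{tj}\Big)\Big\{\mathrm{KL}\big(\mathcal N(0,\Sigma_j^+)\,\|\,\mathcal N(0,\Sigma)\big)+\tfrac12\mathrm{tr}\big[(\sigma^{-2}I-\Sigma^{-1})(\Sigma_j^+-W_j)\big]\Big\}.$$

Both factors in the trace are positive semidefinite. Thus $\Sigma_j^+$ is the constrained maximizer, and the gain again dominates the weighted divergence. Squared Hellinger distance is at most the divergence, and $g_{tj}\le\Lambda h_{tj}$. Hence each of these moves has $d^2$ at most $\Lambda$ times its gain.

In either order, the total gain is at least that of optimizing $\Sigma_j$ at the old $B_j$. It is therefore at least that of a gradient step in $L_j$. The first and second derivatives of $Q$ in $L_j$ are bounded on bounded sets, uniformly in $h$, so a suitable step gains $c\|\nabla_{L_j}l\|^2$. The experts together gain at least $c\|f\|^2$.

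(ii) *Newton and block rules.* Define the centered increments

$$z_{tj}=v_j^Tx_t-\sum_ig_{ti}v_i^Tx_t .$$

We claim that $|z_{tj}|\le Z$ for a constant $Z$. Let $\mathcal L$ be the linear space of arrays of the form $(u_j^Tx_t+b_t)_{t,j}$.

For the Newton rule, the centering and the equation $Fv=e$ say that $z$ is the projection of $(h_{tj}/g_{tj}-1)$ onto $\mathcal L$ with weights $g_{tj}$. The claim follows from Eq. (3) and Lemma 1.

For the block rule, $v_j$ is the least squares coefficient, with weights $g_{tj}(1-g_{tj})$, for the responses $(h_{tj}-g_{tj})/[g_{tj}(1-g_{tj})]$. These responses are at most $\Lambda$ in absolute value, since

$$h_{tj}-g_{tj}=g_{tj}\sum_{i\ne j}g_{ti}(\phi_{tj}-\phi_{ti})/p_t .$$

Lemma 1 again proves the claim.

Under both rules $\sum g_{tj}z_{tj}^2=v^TFv\le2e^Tv$. Set $\gamma_0=\min(\frac12,1/Z)$. Using $\exp s\le1+s+\frac34s^2$ for $|s|\le1$, we obtain for $\gamma\le\gamma_0$

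$$q(\gamma v)=\gamma e^Tv-\sum_t\ln\sum_jg_{tj}\exp(\gamma z_{tj})\ge\gamma\big(1-\tfrac32\gamma\big)e^Tv\ge\tfrac14\gamma e^Tv .$$

Thus Eq. (2) holds for the fixed rates, and halving stops at some $\gamma\ge\gamma_0/2$. In both cases the gain is at least $c\,e^Tv$. This is at least $c\,e^TF^\dagger e$ under full curvature. It is at least $c\|e\|^2$ for the block rule, since $R$ is bounded.

The unit vector $\sqrt{g_t^+}$ is the normalization of $(\sqrt{g_{tj}}\exp(\gamma z_{tj}/2))_j$. Normalizing a vector at most doubles its distance from a given unit vector. Since $|\gamma z_{tj}|\le Z$,

$$\sum_t\big\|\sqrt{g_t^+}-\sqrt{g_t}\big\|^2\le C\sum_{t,j}g_{tj}z_{tj}^2\le C\,q(u). \tag{5}$$

The left side is $d^2$ for the move of the gate.

(iii) *Exact rule.* A maximizer exists because all $h_{tj}>0$, and it gains at least as much as the Newton rule. At the maximizer, $h-g^+$ is orthogonal to $\mathcal L$, which contains $\ln(g^+/g)$. Hence

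$$q(u)=\sum_{t,j}h_{tj}\ln(g_{tj}^+/g_{tj})=\sum_t\mathrm{KL}(g_t^+\|g_t).$$

This dominates the left side of Eq. (5). □

The next lemma replaces the hypothesis of a negative definite Hessian.

**Lemma 2.** *There are a finite set $V\subset\mathbb R$ and $\theta\in(\frac12,1)$ such that, throughout $\mathcal P$,*

$$G\ge c\,\mathrm{dist}(l,V)^\theta,\qquad G_0\ge c\,\mathrm{dist}(l,V).$$

**Proof.** We work in the real field with restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded (Miller, 1994). We use the following consequences (van den Dries & Miller, 1996).

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is piecewise $C^1$ and monotone.
- As $s\downarrow0$, such a function is either eventually zero or asymptotic to $c's^r$, with $c'\ne0$ and $r\in\mathbb R$. We call this the *power law*.

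Put $a_{tj}=\sqrt{g_{tj}}$. The attainable arrays are given by $a>0$, $\sum_ja_{tj}^2=1$ and $\ln a\in\mathcal L$. The last condition says that $\prod a_{tj}^{\beta_{tj}}=1$ for each $\beta$ in a basis of $\mathcal L^\perp$. Thus the image $\mathcal M$ of $\mathcal P$ in the coordinates $(a,B,L)$ is bounded and definable. The functions $l,e,f,F$ are analytic near the compact set $\overline{\mathcal M}$, so they are definable on it. Hence $G$ and $G_0$ are definable.

Consider a $C^1$ curve in $\overline{\mathcal M}$ on which the support $S$ of $a$ is constant. The restriction of $\mathcal L$ to $S$ is a closed subspace. It therefore contains the restriction of $\ln a$, and also its derivative. So there are $u,b$ with $2a'_{tj}/a_{tj}=u_j^Tx_t+b_t$ on $S$. Normalization forces $b_t=-\sum_jg_{tj}u_j^Tx_t$. Consequently

$$l'=e^Tu+\langle f,(B',L')\rangle,\qquad u^TFu=4\|a'\|^2. \tag{6}$$

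Let $V_0$ be the set of values of $l$ at points of $\overline{\mathcal M}$ where $G_0=0$. If $V_0$ contained an interval, we could select a definable curve of such points with $l=s$. On a subinterval it would be $C^1$ with constant support, and Eq. (6) would give $1=0$. Hence $V_0$ is finite.

For $s\in l(\mathcal M)\setminus V_0$, let $\psi(s)$ and $\psi_0(s)$ be the infima of $G$ and $G_0$ on $\mathcal M\cap\{l=s\}$. Both are positive, by compactness of $\overline{\mathcal M}$ and $G_0\le CG$. Select two definable curves in $\mathcal M$ with $l=s$, the first with $G\le2\psi(s)$ and the second with $G_0\le2\psi_0(s)$. Choose a finite set $V$ that contains $V_0$ and the endpoints of the interval $l(\mathcal M)$, and between whose points all coordinates of both curves are $C^1$ and monotone.

On the first curve, Eq. (6) and the Cauchy–Schwarz inequality give

$$1\le C\psi(s)\,\|(a',B',L')\|.$$

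The speed is integrable because the coordinates are bounded and piecewise monotone. By the power law it is at most $C\,\mathrm{dist}(s,V)^{-\theta}$ for some $\theta<1$, which we may increase to exceed $\frac12$. This proves the first inequality.

On the second curve we can choose $u$ to depend linearly on the array $a'/a$. Then

$$1\le C\psi_0(s)\big(\max_{t,j}|a'_{tj}/a_{tj}|+\|(B',L')\|\big).$$

The power law for $a_{tj}$ shows that $\ln a_{tj}$ grows at most logarithmically near $V$. The power law for $a'_{tj}/a_{tj}$ then gives $|a'_{tj}/a_{tj}|\le C/\mathrm{dist}(s,V)$. The integrable function $\|(B',L')\|$ obeys the same bound. This proves the second inequality. □

Write $l_k=l(\Theta^{(k)})$ and $\Delta_k=l_{k+1}-l_k\ge0$.

**Theorem 2.** *Fix any data set, any $K$, any $\sigma>0$ and a rule with full curvature. There are $\eta>0$, $C$ and a finite set $V$ such that every run of Algorithm 1 has the following properties.*

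*(1) For every $T\ge1$, the $T$-th largest increment $\Delta_k$ is at most $CT^{-2-\eta}$. In particular,*

$$\sum_kd(\Theta^{(k)},\Theta^{(k+1)})\le C,\qquad \min_{k<T}G(\Theta^{(k)})^2\le CT^{-2-\eta}.$$

*(2) The iterates converge in $d$ to a stationary extended model $\Theta^*$, whose log likelihood $l^*$ lies in $V$. For some $k_0$ depending on the run, and all $k>k_0$,*

$$l^*-l_k\le C(k-k_0)^{-1-\eta},\qquad d(\Theta^{(k)},\Theta^*)\le C(k-k_0)^{-\eta/2}. \tag{7}$$

*(3) Let $S_j=\{t:g^*_{tj}>0\}$. If the inputs indexed by $S_j$ span $\mathbb R^n$, then $B_j^{(k)}$ and $\Sigma_j^{(k)}$ converge. If those indexed by $S_i\cap S_j$ span $\mathbb R^n$, then $w_i^{(k)}-w_j^{(k)}$ converges. In both cases the error is $O(k^{-\eta/2})$.*

*For the block rule with $K\ge3$, the bounds on the $T$-th largest increment and on $l^*-l_k$ hold with $\eta=0$, where $l^*=\lim l_k$. If the differences $w_i^{(k)}-w_j^{(k)}$ stay bounded, all of (1)–(3) hold for this rule, with $C$ depending on the run.*

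**Proof.** Theorem 1 and Lemma 2 give

$$\Delta_k\ge c\,\mathrm{dist}(l_k,V)^{2\theta}. \tag{8}$$

Put $\eta=(2-2\theta)/(2\theta-1)$.

(1) Consider the indices with $\tau\le\Delta_k<2\tau$. There are none unless $\tau\le C$, because $l$ is bounded. The corresponding values $l_k$ are at least $\tau$ apart, and by Eq. (8) they lie within $C\tau^{1/(2\theta)}$ of $V$. Their number is therefore at most

$$C\tau^{1/(2\theta)-1}=C\tau^{-1/(2+\eta)}.$$

Summing over $\tau,2\tau,4\tau,\dots$ gives a bound of the same form for the number of increments of size at least $\tau$. This is the first assertion. The other two follow from Eq. (4), since $\sum_TT^{-1-\eta/2}<\infty$.

(2) By (1) the sequence is Cauchy in $d$, and any cluster point in $\overline{\mathcal M}$ represents its limit. Since $\Delta_k\to0$, Eq. (4) shows that this point is stationary, and Eq. (8) shows that $l^*\in V$.

Put $\delta_k=l^*-l_k$. If some $\delta_k$ is zero, the model stops moving, so we consider only indices with $\delta_k>0$. From some $k_0$ on we have $\mathrm{dist}(l_k,V)=\delta_k$, and hence $\delta_k-\delta_{k+1}\ge c\delta_k^{2\theta}$. By convexity,

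$$\delta_{k+1}^{1-2\theta}-\delta_k^{1-2\theta}\ge(2\theta-1)\delta_k^{-2\theta}\Delta_k\ge c.$$

This gives the first bound in Eq. (7), because $1/(2\theta-1)=1+\eta$. Moreover,

$$d(\Theta^{(k)},\Theta^{(k+1)})\le C\sqrt{\Delta_k}\le C\Delta_k\delta_k^{-\theta}\le C\big(\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\big).$$

Summation gives $d(\Theta^{(k)},\Theta^*)\le C\delta_k^{1-\theta}$, and $(1-\theta)(1+\eta)=\eta/2$.

(3) The distance $d(\Theta^{(k)},\Theta^*)$ bounds $\|a^{(k)}-a^*\|$. For $t\in S_j$ it therefore bounds, up to a constant depending on the limit, the Hellinger distance between $\phi^{(k)}_{tj}(\cdot)$ and $\phi^*_{tj}(\cdot)$. On a compact family of nondegenerate gaussians, this distance is equivalent to the Euclidean distance between the means and covariances. The claim for the experts follows. For the gate, use $(w_i-w_j)^Tx_t=\ln(g_{ti}/g_{tj})$.

For the block rule, Eq. (8) holds with $\theta=1$. The counting argument and the recursion for $\delta_k$ remain valid and give $\eta=0$. If the gate differences are bounded, the nonzero eigenvalues of $F$ are bounded below. Then $G\le CG_0$ along the run, and the whole proof applies. □

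**Corollary 1.** *Run Algorithm 1 without a floor, from positive definite covariances, using a rule with full curvature and choosing any learning rates by halving. Either $\inf_{k,j}\lambda_{\min}(\Sigma_j^{(k)})=0$, or conclusions (1)–(3) hold with constants that also depend on this infimum.*

**Proof.** If the infimum is positive, a smaller floor leaves the run unchanged. □

### 2.4 Linear convergence for almost every data set

In this subsection the first coordinate of each $x_t$ is 1. "Almost every" refers to Lebesgue measure on the other coordinates of the data. Let $p$ be the number of parameters of the model and put $N_0=2p+2K^2n$. We call a limit *regular* if

1. any two of the sets $S_j$ are equal or disjoint;
2. every $S_j$ has at least $N_0$ elements;
3. the pairs $(B_j^*,\Sigma_j^*)$ are distinct, and every $\Sigma_j^*\succ\sigma^2I$.

The first condition includes bounded gates, hard partitions, and hard partitions between groups of experts that mix softly within each group. No condition is placed on the Hessian.

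**Theorem 3.** *Fix $K$ and $\sigma$. For almost every data set, every run with full curvature and a regular limit satisfies*

$$l^*-l_k\le Cr^k,\qquad d(\Theta^{(k)},\Theta^*)\le Cr^{k/2},$$

*where $C$ and $r<1$ depend on the run. The same holds for runs of the block rule with bounded gate differences and a regular limit.*

We first fix notation. A regular limit determines a *pattern*: a division of the experts and the data points into classes, each with at least one expert and at least $N_0$ points. Write $A(j)$ and $A(t)$ for the classes of expert $j$ and point $t$. Choose a reference expert in each class $A$, call its gate vector $\omega_A$, and write $w_j=\omega_{A(j)}+o_j$.

Let $\xi$ collect the offsets $o_j$ of the other experts and all the pairs $(B_j,\Sigma_j)$. Let $\Xi$ be the open set of $\xi$ satisfying condition 3. Let $p_t^0(y;\xi)$ be the mixture of the experts in $A(t)$, with the gate renormalized to that class, and put $l_0(\xi)=\sum_t\ln p_t^0(y_t;\xi)$.

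A pair $\alpha=(t,j)$ is *outside* if $A(j)\ne A(t)$. For such a pair define

$$\lambda_\alpha(\omega)=(\omega_{A(j)}-\omega_{A(t)})^Tx_t,\qquad 
\kappa_\alpha=\frac{\exp(o_j^Tx_t)}{\sum_{i:A(i)=A(t)}\exp(o_i^Tx_t)},\qquad 
\rho_\alpha=\frac{\phi_{tj}}{p_t^0(y_t;\xi)}-1 .$$

If $\varepsilon_t$ is the total outside weight at $t$, then

$$g_\alpha=(1-\varepsilon_t)\,\kappa_\alpha\exp\lambda_\alpha(\omega). \tag{9}$$

For a nonempty set $E$ of outside pairs, let $U_E$ be the space of vectors $(\lambda_\alpha(\omega))_{\alpha\in E}$. We call $E$ *admissible* if it involves at most $K^2n$ data points and $U_E$ contains $\mathbf 1=(1,\dots,1)$.

**Lemma 3.** *For almost every data set, any $n$ inputs are linearly independent, and for every pattern and every critical point $\xi\in\Xi$ of $l_0$:*

*(a) the Hessian of $l_0$ at $\xi$ is nonsingular;*

*(b) for every admissible $E$ and every $\zeta\in U_E$, the vector $(\rho_\alpha\kappa_\alpha\exp\zeta_\alpha)_{\alpha\in E}$ is not orthogonal to $U_E$.*

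The proof is in the Appendix. Part (b) is a form of Kouchnirenko's (1976) nondegeneracy condition. It does the work of the Hessian in the directions in which the gate diverges.

**Proof of Theorem 3.** Constants may now depend on the run. By Theorem 2, $\xi^{(k)}\to\xi^*\in\Xi$ and $\varepsilon=\sum_t\varepsilon_t\to0$. Differentiating at fixed $\omega$, we have

$$l=l_0+O(\varepsilon),\qquad\nabla_\xi l=\nabla l_0+O(\varepsilon).$$

Also $\|\nabla_\xi l\|\le CG$ for large $k$, because $\nabla_{L_j}l=2(\nabla_{\Sigma_j}l)L_j$ and $L_j^{-1}$ is bounded. Thus $\xi^*$ is a critical point of $l_0$. Lemma 3(a) gives $\|\xi-\xi^*\|\le C(G+\varepsilon)$, so

$$l^*-l\le C(G^2+\varepsilon). \tag{10}$$

We show that $\varepsilon\le CG^2$ for large $k$. This is trivial if there is only one class. Otherwise, suppose that $G^2/\varepsilon\to0$ along a subsequence. Refine it so that $g_\alpha/\varepsilon\to\pi_\alpha$ for every outside pair. The $\pi_\alpha$ sum to one, so $E=\{\alpha:\pi_\alpha>0\}$ is nonempty. By Eq. (9),

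$$\lambda_\alpha(\omega)-\ln\varepsilon\ \longrightarrow\ \zeta_\alpha:=\ln(\pi_\alpha/\kappa_\alpha^*)\qquad(\alpha\in E).$$

Dividing by $\ln\varepsilon$ shows that $\mathbf 1\in U_E$, and it follows that $\zeta\in U_E$.

Suppose that $E$ contained $(t,j)$ for one expert $j$ and $n$ points $t$ of one class $A$. Because of the intercept, $(\omega_{A(j)}-\omega_A)^Tx_t-\ln\varepsilon$ is linear in $x_t$. It would be bounded at $n$ independent inputs, and hence at every input. Then $g_{tj}\to0$ for all $t$, contradicting $S_j\ne\emptyset$. So $E$ is admissible.

By Lemma 3(b) there is $\bar\omega$ with $\mu=\sum_{\alpha\in E}\rho^*_\alpha\pi_\alpha\lambda_\alpha(\bar\omega)\ne0$. Take $u_j=\bar\omega_{A(j)}$. Summing over the outside pairs, we find

$$e^Tu=\sum_\alpha(h_\alpha-g_\alpha)\lambda_\alpha(\bar\omega)=\varepsilon(\mu+o(1)),\qquad u^TFu\le\sum_\alpha g_\alpha\lambda_\alpha(\bar\omega)^2\le C\varepsilon .$$

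Hence $G^2\ge(e^Tu)^2/u^TFu\ge c\varepsilon$, a contradiction.

Eqs. (10) and (4) now give $\Delta_k\ge c(l^*-l_k)$ for large $k$, which proves the first bound. Summing $d(\Theta^{(i)},\Theta^{(i+1)})\le C\sqrt{\Delta_i}$ over $i\ge k$ proves the second. For the block rule with bounded gate differences, Eq. (4) applies because $G\le CG_0$. □

## 3 Theoretical analysis for the hierarchical architecture

### 3.1 The EM algorithm on a tree

Let the experts be the leaves of a finite rooted tree. Each nonterminal node $\nu$ has a linear softmax gate that assigns probability $g_{t,i|\nu}$ to its child $i$. Let $g_{t\nu}$ and $h_{t\nu}$ be the prior and posterior probabilities of reaching $\nu$, and put $h_{t,i|\nu}=h_{ti}/h_{t\nu}$. We define $l$ and $d$ as before, using the probabilities of the leaves.

The function $Q$ splits into one term for each expert and one for each gate. The term for $\nu$ is that of Section 2.2, with probabilities $g_{t,i|\nu}$, targets $h_{t,i|\nu}$ and weight $h_{t\nu}$ on the $t$-th summand. It defines $q_\nu,e_\nu,F_\nu$ and $R_\nu$.

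**Algorithm 2**

1. (E step) Compute all posterior probabilities.
2. (M step) Update each expert and each gate as in Algorithm 1, using its own term of $Q$.

We say that the algorithm has full curvature if every gate does. This includes the block rule on any binary tree.

### 3.2 Convergence results

Put $G^2=\sum_\nu e_\nu^TF_\nu^\dagger e_\nu+\|f\|^2$ and $G_0^2=\sum_\nu\|e_\nu\|^2+\|f\|^2$. Gate differences now refer to siblings, and $S_i=\{t:g^*_{ti}>0\}$ for any node $i$.

**Theorem 4.** *Theorems 1 and 2 and Corollary 1 hold for Algorithm 2, with constants that also depend on the tree. Theorem 3 holds for those runs whose gate differences stay bounded.*

**Proof.** The density of a subtree is a convex combination of expert densities. Hence $h_{t\nu}/g_{t\nu}$ and $h_{t,i|\nu}/g_{t,i|\nu}$ obey Eq. (3). Lemma 1 is unaffected by the additional weights $h_{t\nu}$. The proof of Theorem 1 therefore shows that the gain at $\nu$ is at least

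$$c\Big(e_\nu^TF_\nu^\dagger e_\nu+\sum_th_{t\nu}\big\|\sqrt{g^+_{t,\cdot|\nu}}-\sqrt{g_{t,\cdot|\nu}}\big\|^2\Big).$$

For the block rule at a gate with three or more children, the first term is replaced by $\|e_\nu\|^2$.

Move the experts first, and then the gates from the leaves towards the root. When $\nu$ moves, its ancestors still have their old values. The squared distance travelled is thus the sum above with $g_{t\nu}\le\Lambda h_{t\nu}$ in place of $h_{t\nu}$. This proves Theorem 1.

For Lemma 2, use the coordinates $a_\nu=(\sqrt{g_{t,i|\nu}})_{t,i}$ for every gate. The set $\mathcal M$ is again bounded and definable. Eq. (6) becomes

$$l'=\sum_\nu e_\nu^Tu_\nu+\langle f,(B',L')\rangle,\qquad u_\nu^TF_\nu u_\nu\le4\|a_\nu'\|^2,$$

where the inequality uses $h_{t\nu}\le1$. This suffices for the rest of that proof. The proofs of Theorem 2 and Corollary 1 then apply, since each $g_{ti}$ is a sum of leaf probabilities.

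If the gate differences are bounded, there is one class and there are no outside pairs. Take $\xi$ to consist of the experts and, at each gate, the offsets from a reference child. Only Lemma 3(a) is needed. Its proof is unchanged, because positive leaf probabilities determine the conditional gating probabilities smoothly. □

## 4 Examples

### 4.1 Gates diverge on an open set

Take $K=2$ with an intercept. Suppose that a hyperplane strictly separates the inputs into two groups, each spanning $\mathbb R^n$. Fit a gaussian regression to each group by maximum likelihood. Suppose that both covariances exceed the floor, and that each point has strictly larger density under the fit to its own group. These are open conditions on the data. They hold, for instance, for data near two distant parallel lines when $\sigma$ is small.

Let $\Theta^*$ be the corresponding model with a hard gate. Near it, $l=l_0(\xi)+\sum_\alpha\ln(1+\rho_\alpha g_\alpha)$ with every $\rho_\alpha<0$. So $\Theta^*$ is a strict local maximum among extended models.

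The expert updates are continuous at $\Theta^*$ and fix it. The gate step also tends to zero as $\Theta\to\Theta^*$, since its squared length is at most $Cq(u)\le C\sum_t\mathrm{KL}(h_t\|g_t)$. As $l$ never decreases, runs that start close enough to $\Theta^*$ stay close to it. For the separating direction $u$, we have $e^Tu>0$ nearby unless all outside weights vanish. The stationary limit of these runs is therefore $\Theta^*$.

Thus the gating weights diverge. If each group has at least $N_0$ points, the limit is regular, and Theorem 3 gives linear convergence for almost all such data.

### 4.2 The exponents are best possible

**Theorem 5.** *Let $K=2$ and $\sigma^2<\frac12$. For every $\eta>0$ there are eight data points and an initial point such that, under each of the three rules and for all $k\ge1$,*

$$\Delta_k\ge ck^{-2-\eta},\qquad l^*-l_k\ge ck^{-1-\eta},\qquad d(\Theta^{(k)},\Theta^*)\ge ck^{-\eta/2}.$$

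**Proof.** Put $D=1+1/\eta$. Take inputs $(1,x_1,x_2)$ and the points

$$(x_1,x_2,y)=(s,0,s')\quad\text{and}\quad(sD,s',ss'),\qquad s,s'\in\{-1,1\}.$$

Consider models with means $\pm\beta x_2$, common variance $\tau$, and gating log odds $wx_1$ in favor of the first expert. These are exactly the models fixed by two symmetries of the data: $(x_2,y)\mapsto(-x_2,-y)$, and $(x_1,y)\mapsto(-x_1,-y)$ with the experts exchanged. The algorithm therefore preserves this family.

Let $\chi(w)=1/(1+\exp w)$. At the first four points the posterior equals the prior. At the other four, the wrong expert has prior $\chi(Dw)$ and posterior $\pi=\chi(Dw+2\beta/\tau)$. The expert updates are

$$\beta^+=1-2\pi,\qquad\tau^+=\tfrac12+\tfrac12\big[(1-\pi)(1-\tilde\beta)^2+\pi(1+\tilde\beta)^2\big],$$

where $\tilde\beta$ is $\beta$ or $\beta^+$. Start with $\chi(Dw)\le\frac14$, $\beta\in[\frac12,1]$ and $\tau\in[\frac12,2]$. These conditions persist, since we shall see that $w$ increases. The floor is never active.

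Put $J=D(\chi(Dw)-\pi)$ and $\Psi(w)=\chi(w)+D\chi(Dw)$. The gradient in $w$ is $4J$, and the curvature of $q$ is $4|\Psi'(w)|$. Writing $\asymp$ for equality up to positive constant factors, we have

$$J\asymp\exp(-Dw),\qquad\Psi\asymp|\Psi'|\asymp\exp(-w).$$

The Newton and block rules give $w^+-w\asymp J/|\Psi'(w)|$. The exact rule gives $\Psi(w)-\Psi(w^+)=J$, and its step is bounded because $\Psi(w^+)\ge\chi(w)$. In every case

$$w^+-w\asymp\exp(-(D-1)w).$$

Thus $\exp((D-1)w_k)\asymp k$, which means that $\exp(-w_k)\asymp k^{-\eta}$. The limit has a hard gate, $\beta=1$ and $\tau=\frac12$.

It follows that $d(\Theta^{(k)},\Theta^*)^2\ge\chi(w_k)\ge ck^{-\eta}$. Theorem 1 gives $\Delta_k\ge cJ^2/|\Psi'|\ge ck^{-2-\eta}$. Finally,

$$l=l_0(\beta,\tau)+4\ln\big[1-\chi(Dw)(1-\exp(-2\beta/\tau))\big],$$

and $l_0$ attains its maximum $l^*$ at $(1,\frac12)$. Hence $l^*-l_k\ge c\exp(-Dw_k)\ge ck^{-1-\eta}$. □

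## 5 Concluding remarks

For linear gaussian experts with a covariance floor, EM with exact or damped Newton gate updates converges as a model of the training data, whether or not the gating weights converge. Its path length after the first two iterations is bounded uniformly over initial points. The exponents $2$, $1$ and $0$, for the increments, the likelihood and the model, are exceeded on every data set, but by no margin common to all data sets.

We have not proved convergence of the model for the block rule when a gate has three or more children and the run has unbounded gate differences. We have also not proved a generic linear rate at irregular limits, or in trees with diverging gates. Explicit bounds on $\eta$ and $k_0$ would be needed to turn Eq. (7) into a bound on running time.

## Appendix

We prove Lemma 3. Here "definable" refers to the real exponential field, which is o-minimal (Wilkie, 1996). Definable sets obey the usual bounds on the dimensions of fibers and projections, and a definable set of positive measure has an interior point. We also use the classical fact that exponentials of polynomials, no two of which differ by a constant, are linearly independent over the polynomials.

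There are finitely many patterns, so we fix one. Until the last step we also fix inputs of which any $n$ are linearly independent, as is true of almost all inputs. Put $n_1=K^2n$.

**Step 1: every parameter direction is sensitive to many outputs.** Let $\xi\in\Xi$, let $v$ be a unit vector, and choose a class in which $v$ moves some parameter. Two distinct experts have the same gaussian at fewer than $n$ inputs. At an input of this class where all the gaussians differ, the identity $\partial_vp_t^0(\cdot\,;\xi)\equiv0$ forces the derivatives of all the weights, means and covariances of the class to vanish there, by linear independence. This too can happen at fewer than $n$ inputs.

Hence, for at least $N_0-n_1$ indices $t$, the analytic function

$$y\mapsto\partial_v\ln p_t^0(y;\xi)$$

is not identically zero. Call these indices *active* for $(\xi,v)$. The function has mean zero under $p_t^0$, so it is nonconstant, and its critical set has dimension at most $m-1$.

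Fix $2p$ indices. Consider the triples $(\xi,v,y)$, with $y=(y_1,\dots,y_N)$, for which each of these indices is active and has $y_t$ in its critical set. They form a definable set of dimension at most

$$(2p-1)+(Nm-2p)<Nm .$$

Projecting and taking the finite union over the choices of indices, we obtain an open set $Y$ of outputs, of full measure, on which no such triple occurs. For every $y\in Y$, every $\xi\in\Xi$ and every $v\ne0$,

$$\nabla_{y_t}\partial_vl_0\ne0$$

for at least $N_0-n_1-(2p-1)>n_1$ indices $t$.

**Step 2: transversality.** Let $I$ be any set of at most $n_1$ indices. By Step 1, the derivative of $\nabla_\xi l_0$ with respect to $(y_t)_{t\notin I}$ is surjective on $\Xi\times Y$. Thus

$$\mathcal Z=\{(\xi,y)\in\Xi\times Y:\nabla_\xi l_0=0\}$$

is a manifold of dimension $Nm$, and its projection to $(\xi,y_I)$ is a submersion. The projection $\mathcal Z\to Y$ is regular exactly where the Hessian of $l_0$ is nonsingular. Sard's theorem therefore gives (a) for almost every $y$.

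We need one further consequence. A null set of pairs $(\xi,y_I)$ has a null preimage in $\mathcal Z$, and that preimage has a null image in $Y$. So, for almost every $y$, no critical point has $(\xi,y_I)$ in a prescribed null set.

**Step 3: part (b) for rational inputs.** Let $E$ be admissible, and let $I$ be its set of data points. If the inputs are rational, then $U_E$ has an integer basis $\mathbf 1,\beta^1,\dots,\beta^{r-1}$. Failure of (b) implies that

$$\rho_\alpha\kappa_\alpha=z_\alpha\prod_{i=1}^{r-1}\tau_i^{\beta^i_\alpha}\qquad(\alpha\in E)$$

for some $z\in U_E^\perp$ and $\tau_i>0$, the component of $\zeta$ along $\mathbf 1$ being absorbed into $z$. This is the parameterization of a discriminant studied by Kapranov (1991). It is rational in $(|E|-r)+(r-1)=|E|-1$ variables. Hence some nonzero polynomial $\Pi$ vanishes at every vector $(\rho_\alpha\kappa_\alpha)$ for which (b) fails.

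The function $\Pi((\rho_\alpha\kappa_\alpha))$ is analytic in $(\xi,y_I)$ on the connected domain where the covariances are positive definite. We show that it is not identically zero. Fix the offsets and regression coefficients, and take $\Sigma_j^{-1}$ to be $s_j$ times the identity, with the $s_j>0$ linearly independent over $\mathbb Q$. Distinct monomials in the functions $\phi_{tj}(y_t)$, for $t\in I$ and $j\le K$, are exponentials of quadratics with distinct leading parts. These functions are therefore algebraically independent.

Over the field generated by the $\phi_{tj}$ with $A(j)=A(t)$, each $\rho_\alpha\kappa_\alpha$ is a nonconstant affine function of its own outside density $\phi_\alpha$. So the $\rho_\alpha\kappa_\alpha$ are algebraically independent as well, and $\Pi((\rho_\alpha\kappa_\alpha))\not\equiv0$. Its zero set is null, and Step 2 gives (b) for almost every $y$.

**Step 4: general inputs.** The data sets with every $n$ inputs independent for which (a) or (b) fails form a definable set. If it had positive measure, it would contain an open box. Some rational inputs would then admit an open set of bad outputs, contradicting Steps 2 and 3. □
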